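# Differentially Private Matroid Bandits under Intermittent Topology Eavesdropping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that learns its spanning tree from link measurements leaks those measurements through the trees it deploys. An eavesdropper, however, seldom sees every deployment. We ask how the cost of pure central $\epsilon$-differential privacy in matroid bandits depends on the fraction $\beta$ of rounds that can be watched, when the learner knows the watch budget but not the watched rounds. We study the optimal coefficient of $\log T$ in the regret on Bernoulli instances with a unique optimal basis. For $\beta=0$ it equals the non-private coefficient. Once $\beta$ reaches $\epsilon$ times the largest gap, it equals the coefficient under full observation. As $\epsilon\to0$, we determine it up to a factor $1+o(1)$, uniformly in $\beta$. A link with gap $\Delta$ contributes the larger of its non-private cost and $\phi(\epsilon\Delta/\beta)/\epsilon$, where $\phi(y)=1$ for $y\le1$ and $\phi(y)=ye^{1-y}$ for $y\ge1$.

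## KEYWORDS

Network topology optimization, matroid bandits, differential privacy, eavesdropping, phase transition

## 1 INTRODUCTION

Matroid bandits [10] model a network controller that repeatedly deploys a spanning tree, measures its links, and improves its choice. Since later trees depend on earlier measurements, they can disclose sensitive data. Tao et al. [16] motivate differential privacy (DP) for this problem by the threat of traffic analysis. Their definition constrains one deployed topology at a time, while the standard definition for bandits [1] constrains the entire sequence. A traffic analyst with a duty-cycled receiver or a sampled traffic log sees many topologies, but far from all of them. Under full observation, each suboptimal arm costs $\Omega(\epsilon^{-1}\log T)$ regret [14]. We therefore ask: *How often must the network be watched before privacy costs anything, and how often before it costs the full price?*

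**Our Contribution.** We require pure $\epsilon$-DP against every eavesdropper that sees at most $m(t)$ of the first $t$ topologies, for all $t$, where $m$ is known and $m(t)/t\to\beta$. Fix a Bernoulli instance with a unique optimal basis $A^\star$. A link $a\notin A^\star$ has mean $\mu_a$ and would enter the optimum if this mean exceeded a threshold $\nu_a=\mu_a+\Delta_a$. Let $C$ be the best coefficient of $\log T$, as $T\to\infty$, among private anytime algorithms that are consistent (Section 2). Theorem 3 proves three statements.

1. If $\beta=0$, then $C$ is exactly the non-private coefficient, even with $m(t)$ as large as $t/\log\log t$.
2. If $\beta\ge\epsilon\max_a\Delta_a$, then $C$ is exactly the same as under full observation. With $\epsilon=0.05$ and gaps at most $0.2$, watching 1% of the rounds forces the full price. The lower bound needs only eavesdroppers that tap a single link.
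3. As $\epsilon\to0$, uniformly in $\beta\in[0,1]$,
$$C=(1+o(1))\sum_{a\notin A^\star}\max\Big\{\frac{\Delta_a}{\mathrm{kl}(\mu_a,\nu_a)},\ \frac1\epsilon\,\phi\Big(\frac{\epsilon\Delta_a}{\beta}\Big)\Big\}.$$

For small $\epsilon$, each link thus has two transitions. Its privacy cost is flat down to $\beta\approx\epsilon\Delta_a$, then decays exponentially in $1/\beta$, and disappears near $\beta=\epsilon\Delta_a/\log(1/\epsilon)$. The upper bound uses a ladder of tests, each of which hides the privacy violations of smaller ones. The lower bound uses a differential inequality for the probability that an eavesdropper never sees a given link.

**Related Work on Private Bandits.** Talebi and Proutiere [15] found the optimal non-private coefficient for matroids. Private matroid and combinatorial bandits were studied in [5, 6, 16]. For ordinary bandits with visible actions, [13, 14] determined the order of the privacy cost, and Azize et al. [1] determined the exact Bernoulli coefficient. Our Theorem 2 recovers their lower bound from a much weaker privacy requirement. Definitions that constrain one action conditionally on the past, like that of [16], are discussed in [3]. Ours instead averages over the unseen actions.

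The closest positive result is by Luu [12], who attains the non-private coefficient under joint DP, where the protected user's own action is hidden. Our eavesdropper may watch exactly that round, so his mechanism of hiding it is unavailable. Our tests build on the ideas of amplification by secret sampling [2] and masking with dummies (see, e.g., [8]). We also borrow the use of one feedback coordinate per round from [6], and the estimate, verify and fall back pattern from [11]. To our knowledge, the dependence of private regret on the watched fraction has not been studied before.

## 2 PRELIMINARIES

**Matroid Optimization.** Consider a loopless matroid of rank $K$ on a set $E$ of $N$ base arms. In a connected network, the arms are links and the bases are spanning trees. For a basis $B$ and $a\notin B$, let $X(a,B)=\{b\in B: B-b+a\text{ is a basis}\}$. By Brualdi's theorem [4], for any bases $A,B$ there is a bijection from $A\setminus B$ to $B\setminus A$ that sends each $a$ into $X(a,B)$. In particular, if $B$ does not have maximum weight, some $a\notin B$ is heavier than some $b\in X(a,B)$.

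**Matroid Bandit Optimization (MBO).** In round $t$, the learner plays a basis $A(t)$ and observes $x_a(t)$ for $a\in A(t)$. It does not know the horizon. In an *instance*, the vectors $x(t)\in[0,1]^E$ are i.i.d. with mean $\mu\in(0,1)^E$. In a *Bernoulli instance*, their coordinates are independent Bernoulli variables. For an optimal basis $A^\star$, the regret is
$$\mathcal R_T=\mathbb E\sum_{t\le T}\Big(\sum_{a\in A^\star}\mu_a-\sum_{a\in A(t)}\mu_a\Big).$$
An algorithm is *consistent* if $\mathcal R_T=o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance.

Suppose $A^\star$ is unique. For $a\notin A^\star$, put $\nu_a=\min_{b\in X(a,A^\star)}\mu_b$ and $\Delta_a=\nu_a-\mu_a>0$. If $T_a(T)$ counts the plays of $a$ up to round $T$, Brualdi's bijection gives
$$\mathcal R_T\ge\sum_{a\notin A^\star}\Delta_a\,\mathbb E\,T_a(T).\tag{1}$$

**Differential Privacy.** A *watch budget* is a function $m:\mathbb N\to\mathbb N$ with $m(t)/t\to\beta\in[0,1]$. Throughout, $\lambda=-\log(1-\beta)\in[0,\infty]$. A finite set $I$ of rounds is *allowed* if $|I\cap[1,t]|\le m(t)$ for all $t$.

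**Definition 1.** An algorithm is *$(\epsilon,m)$-private* if
$$\mathbb P_x[A(t)=B_t\ \forall t\in I]\le e^\epsilon\,\mathbb P_{x'}[A(t)=B_t\ \forall t\in I]$$
for every allowed $I$, all bases $(B_t)_{t\in I}$, and all fixed sequences $x,x'$ of vectors in $[0,1]^E$ that differ in one round.

The choice $m(t)=t$ gives standard central DP. The definition also covers eavesdroppers that choose their rounds adaptively within the budget, since each of their finite views is an event of the above form. For a fixed instance, let $C(\epsilon,m)$ be the infimum of $\limsup_T\mathcal R_T/\log T$ over consistent $(\epsilon,m)$-private algorithms.

**Divergences.** Write $\mathrm{kl}$ for the Bernoulli relative entropy. For $0<p<q<1$, let
$$\psi_\sigma(q)=-\log(1-q+qe^{-\sigma}),\qquad d_\epsilon(p,q)=\max_{0\le\sigma\le\epsilon}\{\psi_\sigma(q)-\sigma p\}.$$
Put $p^+=pe^\epsilon/(1-p+pe^\epsilon)$. Maximizing this concave function gives $d_\epsilon(p,q)=\mathrm{kl}(p,q)$ if $p^+\ge q$, and $d_\epsilon(p,q)=\psi_\epsilon(q)-\epsilon p$ otherwise. This is the divergence of [1]. Hoeffding's lemma and Jensen's inequality give
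$$\epsilon(q-p)-\epsilon^2/8\le d_\epsilon(p,q)\le\min\{\mathrm{kl}(p,q),\epsilon(q-p)\}.\tag{2}$$

We use Hoeffding's inequality [9] in the following form. Let $W$ be the average of $n$ values in $[0,1]$, drawn independently or without replacement from a finite population. If $\mathbb EW\ge q>c$, then
$$\mathbb P[W\le c]\le e^{-n\,\mathrm{kl}(c,q)}\le e^{-2n(q-c)^2}.\tag{3}$$
The symmetric bound holds for the upper tail.

## 3 MBO UNDER EAVESDROPPING: UPPER BOUND

To certify privately that a link is bad, one can probe it $n$ times and pass it with a probability that is a logistic function of the feedback sum, with slope $\epsilon$. The logistic tail lets a good link pass with probability roughly $e^{-\epsilon\Delta n}$, which causes the $\epsilon^{-1}\log T$ regret. Cutting off the tail violates pure DP. We hide the cut behind a rarely used test with more probes and a higher threshold. The eavesdropper cannot distinguish the two when it misses all the extra probes. The larger test is then cut and hidden in the same way.

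**Definition 2.** A *ladder* consists of an exponent $D>0$, sizes $1=u_0<\dots<u_J$, and numbers
$$0<\theta_0<c_0<\theta_1<\dots<c_{J-1}<\theta_J<\tau<1.$$
It is *admissible* for $(\epsilon,\lambda)$ if the following hold.

- **(A1)** $u_J\,d_\epsilon(\theta_J,\tau)>D$.
- **(A2)** For each $j<J$ there are indices $j<l_1<\dots<l_r\le J$, with $r\ge1$, such that
$$\lambda(u_{l_i}-u_j)<\kappa_{i-1}\quad(1\le i\le r),\qquad\lambda(u_{l_r}-u_j)+D<\kappa_r,$$
where $\kappa_0=\epsilon u_j(c_j-\theta_j)$ and $\kappa_i=u_j\,\mathrm{kl}(c_j,\theta_{l_i})$.

Let $D^\star(p,q)$ be the supremum of $D$ over admissible ladders with $p\le\theta_0$ and $\tau\le q$.

Ladders with $J=0$ show that $D^\star\ge d_\epsilon$, and the conditions imply $D^\star\le\mathrm{kl}$. Since all conditions are strict, the supremum is unchanged if we require rational parameters with $p<\theta_0$ and $\tau<q$. Strictness also lets us fix, for each admissible ladder, some $\epsilon'\in[\epsilon/2,\epsilon)$ and (if $J\ge1$) some finite $\lambda'>\lambda$ for which it remains admissible.

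---

**Algorithm 1: Ladder test**

**Input:** an admissible ladder, a scale $n$, and a pool $P$ of rounds. Put $n_j=\lceil u_jn\rceil$ and $c_J=1$.

1. Draw a level $j$. Each $j\ge1$ has probability $1/n$, and level $0$ has the remaining probability.
2. Probe the arm in $n_j$ rounds of $P$ chosen uniformly without replacement. Let $W$ be the average feedback.
3. Output *pass* with probability $f_j(W)=\max\{e^{-Dn},g_j(W)\}$ and *fail* otherwise, where
$$g_j(w)=\frac{\mathbf 1\{w\le c_j\}}{1+e^{\epsilon'n_j(w-\theta_j)}}.$$

---

**Lemma 1.** *Each admissible ladder has a threshold $n_{\min}$ such that the following hold whenever $n\ge n_{\min}$ and $|P|>n_J$.*

1. *The expected number of probes is at most $n+\sqrt n$.*
2. *On i.i.d. feedback with mean at least $\tau$, the test passes with probability at most $2e^{-Dn}$.*
3. *On i.i.d. feedback with mean at most $\theta_0-\zeta$, where $\zeta>0$, it fails with probability at most $e^{-n\zeta^2/2}+e^{-\epsilon n\zeta/4}$.*
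4. *Let $I\subseteq P$, and suppose $J=0$ or $|I|\le(1-e^{-\lambda'})(|P|-n_J)$. Then the verdict, together with the set of probes in $I$, is $\epsilon$-DP with respect to the feedback in $[0,1]^P$.*

*Proof.* Part 1 holds because the expectation is $n+O(1)$.

For part 2, consider first a level $j<J$. By (A2), $u_j\mathrm{kl}(c_j,\tau)\ge\kappa_r>D$, so (3) gives $\mathbb Eg_j(W)\le e^{-Dn}$. At level $J$, we have $g_J(w)\le e^{-\sigma n_J(w-\theta_J)}$ for every $\sigma\in[0,\epsilon']$. Each sample $x$ satisfies $\mathbb Ee^{-\sigma x}\le e^{-\psi_\sigma(\tau)}$. Optimizing $\sigma$ and using (A1) gives $\mathbb Eg_J(W)\le e^{-Dn}$. The floor in $f_j$ adds at most $e^{-Dn}$.

For part 3, $W\le\theta_0-\zeta/2$ except with probability $e^{-n\zeta^2/2}$. In that case $1-f_j(W)\le e^{-\epsilon'n\zeta/2}$ at every level.

We prove part 4 in three steps, computing $\kappa_0$ with $\epsilon'$ in place of $\epsilon$.

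*The violation.* Put $\delta_j=e^{\epsilon'-n\epsilon'u_j(c_j-\theta_j)}$ for $j<J$, and $\delta_J=0$. Let $|w-w'|\le1/n_j$. If $w,w'$ lie on the same side of $c_j$, both $g_j$ and $1-g_j$ change by a factor at most $e^{\epsilon'}$. Otherwise, one value of $g_j$ is zero and the other is at most $\delta_j$. For large $n$, therefore,
$$1-f_j(w)\le e^\epsilon(1-f_j(w')),\qquad f_j(w)\le e^{\epsilon'}f_j(w')+\delta_j\mathbf 1\{w\le c_j\}.\tag{4}$$
The level and the probes are independent of the feedback, so the first inequality handles all outcomes with verdict *fail*.

Now fix neighboring feedback vectors $x,x'$ and a set $V\subseteq I$. Let $\Pi(x)$ be the probability of passing with exactly $V$ as the probes in $I$. Take a uniform permutation of $P$. Let $U_l$ be the set of its first $n_l$ elements, and let $W_l$ be the average of $x$ on $U_l$. Define
$$Q_l(\mathcal E)=\mathbb P[\mathcal E\text{ and }U_l\cap I=V].$$
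By (4),
$$\Pi(x)\le e^{\epsilon'}\Pi(x')+\sum_{j<J}\delta_jQ_j(W_j\le c_j).\tag{5}$$

*Comparison between levels.* Every level has probability at least $1/n$. Moreover, $f_l\ge1/2$ on $[0,\theta_l]$, and $f_l\ge e^{-Dn}$ everywhere. Hence
$$Q_l(W_l\le\theta_l)\le2n\,\Pi(x),\qquad\mathbb P[U_l\cap I=V]\le ne^{Dn}\,\Pi(x).\tag{6}$$
Given any prefix of length less than $n_J$, the next element avoids $I$ with probability at least $e^{-\lambda'}$. So if $l<l'$ and $\mathcal E$ is determined by the first $n_l$ elements,
$$Q_l(\mathcal E)\le e^{\lambda'(n_{l'}-n_l)}Q_{l'}(\mathcal E).\tag{7}$$

*Hiding the violation.* Fix $j<J$ and its indices from (A2). Let $\mathcal E_0=\{W_j\le c_j\}$ and $\mathcal E_i=\mathcal E_0\cap\{W_{l_i}>\theta_{l_i}\}$. On $\mathcal E_{i-1}$, either $W_{l_i}\le\theta_{l_i}$ or $\mathcal E_i$ holds. Alternating (7) with this case split gives
$$Q_j(\mathcal E_0)\le\sum_{i=1}^re^{\lambda'(n_{l_i}-n_j)}Q_{l_i}(\mathcal E_{i-1},\,W_{l_i}\le\theta_{l_i})+e^{\lambda'(n_{l_r}-n_j)}Q_{l_r}(\mathcal E_r).$$
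For $i\ge1$, condition on the sets $U_{l_i},\dots,U_J$. Then $U_j$ is a uniform subset of $U_{l_i}$, so (3) bounds the conditional probability of $\mathcal E_i$ by $e^{-n\kappa_i}$. This applies to every term except the first, for which we use $\delta_j=e^{\epsilon'-n\kappa_0}$. Together with (6) and $\delta_j\le1$, we obtain
$$\delta_jQ_j(\mathcal E_0)\le O(n)\,\Pi(x)\Big[\sum_{i=1}^re^{n(\lambda'(u_{l_i}-u_j)-\kappa_{i-1})}+e^{n(\lambda'(u_{l_r}-u_j)+D-\kappa_r)}\Big].$$
All exponents are negative by (A2). Thus (5) becomes $(1-o(1))\Pi(x)\le e^{\epsilon'}\Pi(x')$, uniformly in $P,I,V,x,x'$. Since $\epsilon'<\epsilon$, part 4 follows. ∎

The bandit algorithm works in epochs. Epoch $k$ has $Nk^3$ survey rounds followed by a pool $P_k$ of $\lceil e^{k^2}\rceil+Nk^2$ rounds. It ends at round $t_k=(1+o(1))e^{k^2}$. Put $\zeta_k=k^{-1/8}$.

Fix an enumeration of the rational admissible ladders. In epoch $k$, a ladder is run at scale $n=\lceil(2k+4)/D\rceil$. It is *ready* if

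- it is among the first $k$ ladders,
- $n\ge\max\{n_{\min},\sqrt k\}$ and $n_J\le k^2$, and
- $J=0$ or $m(t_k)+1\le(1-e^{-\lambda'})e^{k^2}$.

Since $\beta<1-e^{-\lambda'}$ when $J\ge1$, each ladder is ready in all sufficiently late epochs.

---

**Algorithm 2: Ladder-MBO**

**Input:** privacy parameter $\epsilon$ and watch budget $m$.

Start with any basis $B$ and the alarm on. For $k=1,2,\dots$:

1. For each $a\in E$, let $s_a=k^3$ if the alarm is on or $a\in B$, and $s_a=\lceil\sqrt k\rceil$ otherwise. Play a basis containing $a$ for $s_a$ rounds, using $B$ if $a\in B$. Then play $B$ for $k^3-s_a$ rounds. Add $\mathrm{Lap}(1/\epsilon)$ noise to the sum of the $s_a$ samples of $a$, and divide by $s_a$ to get $\hat\mu_a$.
2. If the alarm is on, replace $B$ by a maximum-weight basis for $\hat\mu$.
3. For each $a\notin B$, let $a'$ minimize $\hat\mu$ on $X(a,B)$. Choose a ready ladder of largest exponent with $\hat\mu_a+2\zeta_k\le\theta_0$ and $\tau\le\hat\mu_{a'}-\zeta_k$.
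4. If some $a\notin B$ has no such ladder, play $B$ throughout $P_k$. Otherwise run all their tests on $P_k$, with independent levels and uniformly random disjoint probe sets. Play $B-a'+a$ at the probes of $a$, and $B$ elsewhere.
5. Set the alarm on if a ladder was missing or a test failed, and off otherwise.

---

**Theorem 1.** *Ladder-MBO is $(\epsilon,m)$-private and has $\mathcal R_T=O(\log^2T)$ on every instance. If the optimal basis is unique, then*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\sum_{a\notin A^\star}\frac{\Delta_a}{D^\star(\mu_a,\nu_a)}.$$

*Proof. Privacy.* Let the feedback change in round $s$. Add $s$ to the watched set $I$, and also reveal all estimates and verdicts. Call one arm's survey, or one pool, a *stage*. Given the earlier estimates and verdicts, a stage uses only fresh randomness and feedback from its own rounds. The density of the enlarged view thus factors over stages, and only the factor containing $s$ changes. For a survey stage, this factor is a Laplace mechanism of sensitivity one [7].

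For a pool, the view identifies the watched probes of each arm. If $s$ is not among them, the factor is unchanged. If $s$ is a probe of $a$, condition on the other arms' levels and probe sets. Their verdicts do not depend on round $s$. What remains is Algorithm 1 for $a$, on a pool $P$ with $|P|-n_J\ge e^{k^2}$ and at most $m(t_k)+1$ watched rounds. Lemma 1(4) applies.

*Wrong bases.* From here on, constants may depend on the instance, $\epsilon$ and $m$. By (3) and the Laplace tail, all estimates from $k^3$ samples are within $\zeta_k$ of their means, except with probability $e^{-\Omega(k^{11/4})}$. All estimates of epoch $k$ are this accurate except with probability $e^{-\Omega(k^{1/4})}$.

Let $B_k$ be the basis after step 2, and let $p_k$ be the probability that it is not optimal. Every arm of $B_k$ has $k^3$ samples. If $B_k$ is not optimal, there are $a\notin B_k$ and $b\in X(a,B_k)$ with $\mu_a>\mu_b$. If $\hat\mu_b$ is accurate, any ladder chosen for $a$ has $\tau\le\hat\mu_b-\zeta_k<\mu_a$. By Lemma 1(2), the alarm is then left off with probability at most $e^{-2k-2}$. After an alarm, an accurate survey selects an optimal basis once $k$ is large. Hence
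$$p_{k+1}\le e^{-2k-2}p_k+e^{-\Omega(k^{11/4})},$$
which gives $p_k=O(e^{-k^2-k})$. Pools with a wrong basis therefore cost $O(1)$ in total. All other rounds of epoch $k$ cost $O(k^3)$. Since $\log T\ge(k-1)^2$ during epoch $k$, we get $\mathcal R_T=O(\log^2T)$.

*The coefficient.* Fix $\alpha\in(0,1)$. For each $a\notin A^\star$, fix a rational admissible ladder with $\mu_a<\theta_0$, $\tau<\nu_a$, and exponent at least $D_a:=(1-\alpha)D^\star(\mu_a,\nu_a)$.

Suppose $k$ is large, $B_k=A^\star$, and all estimates are accurate. Then $\mu_{a'}=\nu_a$, and the fixed ladder is eligible in step 3. The chosen ladder thus has exponent at least $D_a$. By Lemma 1(1), its probes cost at most $(2k+o(k))\Delta_a/D_a$ in expectation. It also satisfies $\mu_a\le\theta_0-\zeta_k$ and $n\ge\sqrt k$, so Lemma 1(3) bounds its failure probability by $e^{-\Omega(k^{1/4})}$.

Alarms and inaccurate surveys consequently contribute $\sum_kO(k^3)e^{-\Omega(k^{1/4})}=O(1)$. A survey with $B=A^\star$ and the alarm off costs $O(\sqrt k)$. The first $k$ epochs therefore cost at most $(1+o(1))k^2\sum_a\Delta_a/D_a$. Divide by $\log T\ge(k-1)^2$ and let $\alpha\to0$. ∎

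## 4 MBO UNDER EAVESDROPPING: LOWER BOUND

Consider an eavesdropper that taps one link in random rounds. We follow the probability that it never sees this link as the link's mean increases. Consistency forces this probability down to about $1/T$, while privacy limits how fast it can fall. Put $\bar\epsilon=e^\epsilon-1$.

**Theorem 2.** *Consider a consistent $(\epsilon,m)$-private algorithm and a Bernoulli instance with a unique optimal basis. For every $a\notin A^\star$, we have $\liminf_T\mathbb ET_a(T)/\log T\ge1/\overline D_a$, where*
$$\overline D_a=\begin{cases}\mathrm{kl}(\mu_a,\nu_a),&\lambda=0,\\ \min\{\mathrm{kl}(\mu_a,\nu_a),\ \lambda e^{\bar\epsilon\Delta_a/\lambda-1}\},&0<\lambda<\epsilon\Delta_a,\\ d_\epsilon(\mu_a,\nu_a),&\lambda\ge\epsilon\Delta_a.\end{cases}$$
*This remains true if only the indicators $(\mathbf 1\{a\in A(t)\})_{t\in I}$, for allowed $I$, are required to be $\epsilon$-DP.*

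*Proof.* Put $p=\mu_a$, $\bar n=\mathbb ET_a(T)$, $t_0=\lceil\log^2T\rceil$ and $\psi=\psi_\epsilon$. Fix $q\in(\nu_a,1)$. Under $\mathbb P_w$, let arm $a$ have mean $q$ in the first $t_0$ rounds and mean $w$ afterwards, with the other arms unchanged. Let $Y$ count the plays of $a$ in $(t_0,T]$.

If these plays yield $S_1$ ones and $S_0$ zeros, the probability of the history is $w^{S_1}(1-w)^{S_0}$ times a factor independent of $w$. Summing over histories gives a polynomial $Z(v_0,v_1)$ with nonnegative coefficients such that
$$Z(v_0,v_1)=\mathbb E_we^{-\xi Y}\quad\text{at}\quad(v_0,v_1)=\big((1-w)e^{-\xi},\,we^{-\xi}\big).$$
Set $\widetilde Z=(Z+v_1/T)/2$ and $G(w,\xi)=-\log\widetilde Z$. For $\xi\ge0$, the function $G$ is nonnegative. It is nondecreasing and concave in $\xi$, because the coefficients of $\widetilde Z$ are nonnegative.

*Two estimates.* A change of measure from the original instance, followed by Jensen's inequality, gives
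$$G(w,\xi)\le\bar n\big(\mathrm{kl}(p,w)+\xi\big)+o(\log T).\tag{8}$$
The error term is $\log2+\mathrm{kl}(p,q)\,\mathbb ET_a(t_0)$, which is $o(\sqrt{t_0})$ by consistency and (1).

The law $\mathbb P_q$ is a Bernoulli instance in which every basis omitting $a$ loses at least $q-\nu_a$. Consistency and Markov's inequality give $\mathbb P_q[T_a(T)\le T/2]\le T^{-1+o(1)}$. Outside this event, $Y\ge T/2-t_0$. Hence, for fixed $\xi>0$,
$$G(q,\xi)\ge(1-o(1))\log T.\tag{9}$$
Take $w=q$ in (8), and let $T\to\infty$, then $\xi\downarrow0$ and $q\downarrow\nu_a$. This proves the bound $1/\mathrm{kl}(p,\nu_a)$ for every $\lambda$.

*A differential inequality.* Suppose $\lambda>0$. Fix $\lambda'\in(0,\lambda)$, and let $\xi\in[0,\lambda']$. Writing $\partial_i=\partial/\partial v_i$, termwise differentiation gives
$$\partial_iZ=\sum_{s=t_0+1}^T\mathbb E_w\big[\mathbf 1\{a\in A(s)\}\,e^{-\xi(Y-1)}\ \big|\ x_a(s)=i\big],\qquad i\in\{0,1\}.$$
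Let $I$ contain $s$, and independently each other round of $(t_0,T]$ with probability $1-e^{-\xi}$. The $s$-th summand is the conditional probability that $s$ is the one and only round of $I$ in which $a$ is played.

Since $1-e^{-\lambda'}<\beta$, Hoeffding's inequality and a union bound show that $I$ is allowed except with probability $Te^{-\Omega(t_0)}\le T^{-2}$, for large $T$. Apply privacy to each allowed $I$, with all feedback other than $x_a(s)$ fixed. Averaging and summing over $s$ gives $\partial_0Z\le e^\epsilon\partial_1Z+1/T$. Therefore $\partial_0\widetilde Z\le e^\epsilon\partial_1\widetilde Z$.

By the chain rule,
$$\partial_wG=\frac{\partial_0\widetilde Z-\partial_1\widetilde Z}{e^\xi\widetilde Z},\qquad\partial_\xi G=\frac{(1-w)\partial_0\widetilde Z+w\,\partial_1\widetilde Z}{e^\xi\widetilde Z}.$$
As $\psi'(w)=(1-e^{-\epsilon})/(1-w+we^{-\epsilon})\le\bar\epsilon$, we conclude that
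$$\partial_wG\le\psi'(w)\,\partial_\xi G\le\bar\epsilon\,\partial_\xi G\qquad(0\le\xi\le\lambda').\tag{10}$$

*The case $\lambda\ge\epsilon\Delta_a$.* If $p^+\ge\nu_a$, then $d_\epsilon(p,\nu_a)=\mathrm{kl}(p,\nu_a)$ and we are done. Otherwise, the strict Jensen inequality gives $\psi(\nu_a)<\epsilon\nu_a$ and $\psi(p^+)=\log(1-p+pe^\epsilon)>\epsilon p$. For $q$ near $\nu_a$ and small $\xi>0$, we may therefore take
$$\lambda'=\xi+\psi(q)-\psi(p^+)<\lambda.$$
By (10), $G$ does not increase with $w$ along a curve on which $\xi+\psi(w)$ is constant. Using (8) and the identity $\mathrm{kl}(p,p^+)=\psi(p^+)-\epsilon p$, we get
$$G(q,\xi)\le G(p^+,\lambda')\le\bar n\big(\psi(q)-\epsilon p+\xi\big)+o(\log T).$$
Compare with (9), and let $\xi\downarrow0$ and $q\downarrow\nu_a$.

*The case $0<\lambda<\epsilon\Delta_a$.* Take $0<\xi<\lambda'<\lambda$ and $w_1=q-(\lambda'-\xi)/\bar\epsilon$, so that $p<w_1<q$. Following a line on which $\xi+\bar\epsilon w$ is constant, (10) gives $G(q,\xi)\le G(w_1,\lambda')$.

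Concavity and $G(w,0)\ge0$ imply $\partial_\xi G(w,\lambda')\le G(w,\lambda')/\lambda'$. So (10) also gives $\partial_wG(w,\lambda')\le(\bar\epsilon/\lambda')G(w,\lambda')$. Integrating from $p$ to $w_1$ and applying (8) at $w=p$ yields
$$G(q,\xi)\le\big(\bar n\lambda'+o(\log T)\big)\exp\Big(\frac{\bar\epsilon(q-p)+\xi}{\lambda'}-1\Big).$$
Compare with (9), and let $\xi\downarrow0$, $q\downarrow\nu_a$ and $\lambda'\uparrow\lambda$. ∎

## 5 PHASE TRANSITIONS

It remains to construct ladders that match Theorem 2. Recall that $\phi(y)=1$ for $y\le1$ and $\phi(y)=ye^{1-y}$ for $y\ge1$, and set $\phi(\infty)=0$. For fixed $0<p<q<1$, write
$$\Delta=q-p,\qquad\ell=\log(1/\epsilon),\qquad F(z,\lambda)=\min\Big\{\mathrm{kl}(p,q),\ \frac z{\phi(z/\lambda)}\Big\}.$$

**Lemma 2.** *As $\epsilon\to0$ with $p,q$ fixed, $D^\star(p,q)\ge(1-o(1))F(\epsilon\Delta,\lambda)$, uniformly in $\lambda\in[0,\infty]$.*

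*Proof.* For $\lambda\ge\epsilon\Delta$, use $D^\star\ge d_\epsilon$ and (2). For smaller $\lambda$, put $H=\lambda e^{\epsilon\Delta/\lambda-1}$. As $\lambda$ decreases to zero, $H$ increases continuously from $\epsilon\Delta$ to infinity. Decreasing $\lambda$ preserves admissibility, so it suffices to treat $H\le\mathrm{kl}(p,q)$. In that range, $h:=\lambda/\epsilon$ satisfies $\Delta/(2\ell)\le h<\Delta$ for small $\epsilon$.

Fix $\alpha\in(0,1)$. Put $\eta=\ell^{-2}$, $D=(1-\alpha)H$, $\tau=q$, and
$$u_j=e^{j\eta},\qquad\theta_j=p+jh\eta(1+2\eta),\qquad c_j=\theta_j+h\eta(1+\eta).$$
Let $J$ be the largest index with $\theta_J\le q-h$. Then $0\le\Delta/h-1-J\eta=O(1/\ell)$, so
$$(1-o(1))H\le\lambda u_J\le H.\tag{11}$$
By (2), $u_Jd_\epsilon(\theta_J,q)\ge\lambda u_J(1-\epsilon/(8h))>D$ for small $\epsilon$. This is (A1).

For (A2), fix $j<J$ and take $l_1=j+1$. The first inequality holds because
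$$\lambda(u_{j+1}-u_j)=\epsilon hu_j(e^\eta-1)<\epsilon hu_j\eta(1+\eta)=\kappa_0.$$
Let $\gamma=\theta_{j+1}-c_j=h\eta^2\ge\Delta/(2\ell^5)$, so that $\kappa_1\ge2u_j\gamma^2$.

If $u_j\gamma^2\ge H$, then $\kappa_1\ge2H>\lambda u_{j+1}+D$, and $r=1$ works.

Otherwise $\gamma^2\le u_j\gamma^2<H\le\mathrm{kl}(p,q)$. Then $j\eta=O(\log\ell)$. Also (11) gives $u_J\ge(1-o(1))\gamma^2/\epsilon$, whence $J\eta\ge\ell-O(\log\ell)$ and $h=O(1/\ell)$. Take $r=3$, with
$$l_2=\lfloor J/2\rfloor,\qquad l_3=J-\lceil\eta^{-1}\log\ell\rceil.$$
For small $\epsilon$ we have $l_1<l_2<l_3$, and
$$c_j=p+o(1),\qquad\theta_{l_2}=\tfrac{p+q}2+o(1),\qquad\theta_{l_3}=q-o(1).$$
The remaining inequalities now follow from (11):
$$\begin{aligned}\lambda u_{l_2}&\le\sqrt{\lambda H}=O(\sqrt\epsilon)<2\gamma^2\le\kappa_1,\\ \lambda u_{l_3}&\le H/\ell<\Delta^2/2-o(1)\le\kappa_2,\\ \lambda u_{l_3}+D&\le(1-\alpha+1/\ell)\,\mathrm{kl}(p,q)<\mathrm{kl}(p,q)-o(1)\le\kappa_3.\end{aligned}$$
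All estimates are uniform in $j$ and $\lambda$, and $\alpha$ was arbitrary. ∎

**Theorem 3.** *Fix a Bernoulli instance with a unique optimal basis, and let $m(t)/t\to\beta$.*

*(1) **Rare observation:** if $\beta=0$, then for every $\epsilon>0$,*
$$C(\epsilon,m)=\sum_{a\notin A^\star}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\nu_a)}.$$

*(2) **Saturation:** for every $\epsilon>0$, if $\beta\ge1-e^{-\epsilon\max_a\Delta_a}$, and in particular if $\beta\ge\epsilon\max_a\Delta_a$, then*
$$C(\epsilon,m)=\sum_{a\notin A^\star}\frac{\Delta_a}{d_\epsilon(\mu_a,\nu_a)}.$$

*(3) **All observation rates:** as $\epsilon\to0$, uniformly over all watch budgets,*
$$C(\epsilon,m)=(1+o(1))\sum_{a\notin A^\star}\max\Big\{\frac{\Delta_a}{\mathrm{kl}(\mu_a,\nu_a)},\ \frac1\epsilon\,\phi\Big(\frac{\epsilon\Delta_a}\beta\Big)\Big\}.$$

*Proof.* Theorems 1 and 2, with (1), give
$$\sum_{a\notin A^\star}\frac{\Delta_a}{\overline D_a}\le C(\epsilon,m)\le\sum_{a\notin A^\star}\frac{\Delta_a}{D^\star(\mu_a,\nu_a)}.$$
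We compare the terms for one arm, with $(p,q)=(\mu_a,\nu_a)$.

For part (1), take a small $\eta>0$ and the ladder with $J=1$, $\theta_0=p$, $c_0=p+\eta$, $\theta_1=q-\eta$ and $\tau=q$. Since $\lambda=0$, (A2) holds for any $D<\mathrm{kl}(p+\eta,q-\eta)$. A large $u_1$ ensures (A1). Letting $\eta\downarrow0$ gives $D^\star\ge\mathrm{kl}(p,q)$.

For part (2), we have $\lambda\ge\epsilon\Delta$, so $\overline D_a=d_\epsilon(p,q)\le D^\star(p,q)$.

For part (3), the definition of $\overline D_a$ and inequality (2) give $\overline D_a\le F(\bar\epsilon\Delta,\lambda)$. By Lemma 2, it suffices to show that $F(\bar\epsilon\Delta,\lambda)$, $F(\epsilon\Delta,\lambda)$ and $F(\epsilon\Delta,\beta)$ agree up to a factor $1+o(1)$. Note that $\bar\epsilon/\epsilon=1+O(\epsilon)$, and let $\epsilon$ be small.

- If $\beta\ge2\epsilon$, all three values of $\phi$ equal one.
- If $\beta\le\epsilon\Delta/(2\ell)$, all three arguments of $\phi$ are at least $2\ell-1$, so all three values of $F$ equal $\mathrm{kl}(p,q)$.
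- In between, $\lambda/\beta=1+O(\epsilon)$, so the arguments of $\phi$ differ by $O(\epsilon\ell)$. The claim follows because $\log\phi$ is 1-Lipschitz. ∎

To locate the lower transition, take $\beta=\epsilon\Delta_a/(\rho\log(1/\epsilon))$ with $\rho>0$ fixed. The privacy term of link $a$ is then $\epsilon^{\rho-1+o(1)}$. It dominates the non-private term for $\rho<1$ and vanishes for $\rho>1$.

## 6 CONCLUSION

On Bernoulli instances with a unique optimum, the leading cost of pure privacy is governed by how often the network can be watched. Tapping single links in an $\epsilon\max_a\Delta_a$ fraction of the rounds forces the same coefficient as seeing everything, while seeing whole topologies in a vanishing fraction of the rounds costs nothing to leading order. As $\epsilon\to0$, Theorem 3 describes the entire transition.

All our regret bounds take $T\to\infty$ first, and we make no claim about the burn-in or running time of Ladder-MBO. For fixed $\epsilon$ and intermediate $\beta$, Theorems 1 and 2 bound the optimal coefficient, but its exact value remains open.
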